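# THE EXACT CONSTANT OF GLOBAL CONVERGENCE OF NONSTATIONARY ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasilkowski showed that a nonstationary iteration using linear information can be globally convergent for analytic equations with simple zeros, and that the best constant of global convergence lies between 1/3 and 1/2. We prove that in every finite dimension it equals 1/2. This value is attained using only derivatives at the starting point, and with no assumption on the nature of the zeros. In fixed dimension, step $n$ takes polynomially many arithmetic operations, comparisons and norm evaluations.

A second, nonconstructive iteration has the same constant. When its limit is a simple zero, it converges at the geometric rate given by the Green function of the unknown domain. On bounded convex domains and simply connected plane domains, no iteration using the same information has a better worst-case rate.

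In an infinite-dimensional complex Banach space, no iteration that starts from one point and evaluates finitely many derivatives per step is globally convergent for all analytic operators with simple zeros. For those operators that are also bounded on balls about their zeros lying strictly inside the domain, the supremum of the constants is again 1/2. In $\ell^1$ this supremum is not attained.

## 1. INTRODUCTION

We study iterations for an equation $F(x)=0$, where $F$ is analytic and neither its domain nor a bound on its size is known. An iteration has constant of global convergence at least $a$ if it converges to a zero whenever the starting point is within $aR$ of a zero $\alpha$, where $R$ is the distance from $\alpha$ to the boundary of the domain.

For a stationary iteration using linear information this constant is zero (Wasilkowski [80]). Wasilkowski [79] constructed a nonstationary iteration whose constant is at least 1/3 for operators with simple zeros in finite dimension. He also proved that no constant exceeds 1/2, and left the following question open:

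> What is the largest constant of global convergence of an iteration using linear information?

We know of no later improvement of his bounds. We show that the answer is 1/2, and we strengthen his theorem in three further ways.

- The zeros may be multiple or nonisolated.
- His iteration solves a polynomial system exactly at each step. Ours performs a finite computation, of polynomial length in fixed dimension.
- At a simple zero we obtain geometric convergence. We determine the best rate for his information on bounded convex and simply connected plane domains. One iteration attains this rate on all of them.

Remark 3.1 of Wasilkowski [79] states, without a detailed proof, that the bound 1/3 persists in infinite dimension. If analytic means complex Fréchet differentiable, this fails in every infinite-dimensional space: the constant is zero. The Cauchy estimates used in that paper require boundedness on balls, which is automatic only in finite dimension. Under that hypothesis we obtain every constant below 1/2.

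The number 1/2 already appears in Traub and Woźniakowski [80]. They show that Taylor polynomials of high degree, taken at a point closer than $R/2$ to a simple zero $\alpha$, have a zero near $\alpha$. What remains is to select zeros consistently from the information alone. Costin and Dunne [22] found the optimal reconstruction of a function of one variable from its Taylor coefficients when its Riemann surface is known. Our rate is the counterpart of theirs for zeros and an unknown domain. Our results are asymptotic for each operator, so they are compatible with the infinite worst-case complexity proved in Wasilkowski [83].

Section 2 contains the definitions. Section 3 treats finite dimension, and Section 4 iterations with memory. Section 5 treats infinite dimension. Negative results are proved where they are stated. The convergence proofs are in the Appendix.

## 2. INFORMATION AND ITERATIONS

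Let $B_1,B_2$ be isomorphic complex Banach spaces of dimension $N$, $1\le N\le\infty$. In examples we identify $B_2$ with $B_1$ by an isomorphism. Let $H$ be the class of analytic, that is, complex Fréchet differentiable, operators $F:D_F\to B_2$ with $D_F\subset B_1$ open and connected.

The set of zeros of $F$ is $S(F)$. A zero $\alpha$ is *simple* if $F'(\alpha)$ has a bounded inverse. Let $\mathfrak F_1\subset H$ consist of the operators having only simple zeros. We write $J(x,r)$ for an open ball and $\bar J(x,r)$ for its closure, and put

$$R_F(x)=\operatorname{dist}(x,\partial D_F)\in(0,\infty],\qquad B(a,F)=\bigcup_{\alpha\in S(F)}J(\alpha,aR_F(\alpha)).$$

An *iteration* $\bar\varphi=\{\varphi_n\}$ generates

$$x_n=\varphi_n(x_0;\mathfrak N_n(F,x_0)),\qquad n=1,2,\dots,$$

where the maps $\varphi_n$ are arbitrary. The information $\mathfrak N_n(F,x_0)$ is a finite list $L_1(F,z_1),L_2(F,z_2),\dots$. Here $z_1=x_0$, and each further point is determined by $x_0$ and the preceding values. We consider two kinds of information:

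- *linear information*, where the $L_j(\cdot,z)$ are linear functionals;
- *derivative information*, where each $L_j(F,z)$ is a whole derivative $F^{(k)}(z)$, $k\ge0$.

For $N<\infty$ the second is a special case of the first.

As in Wasilkowski [79], $L_j(F,z)$ is undefined for $z\notin D_F$, and it does not change when $F$ is restricted to a smaller domain containing $z$. Hence an iteration that is defined for a restriction of $F$ generates the same sequence as for $F$.

All the iterations we construct use the *Taylor information*

$$\mathfrak N_n(F,x_0)=[F(x_0),F'(x_0),\dots,F^{(n-1)}(x_0)].$$

This is equivalent to the Taylor polynomial $W_n$ of $F$ at $x_0$ of degree less than $n$.

**Definition 2.1.** Let $\mathfrak F\subset H$. Consider the numbers $a>0$ such that, for every $F\in\mathfrak F$ and $x_0\in B(a,F)$, the sequence $\{x_n\}$ is defined and converges to a point of $S(F)$. Their supremum is the *constant of global convergence* $c(\bar\varphi,\mathfrak F)$. It is 0 if there are no such numbers. The iteration is *globally convergent* for $\mathfrak F$ if $c(\bar\varphi,\mathfrak F)>0$. ∎

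The following bound is Theorem 3.1 of Wasilkowski [79]. We recall the argument because we also need it for $N=\infty$ and for iterations with memory.

**Lemma 2.1.** If $\mathfrak F$ contains the polynomial operators in $\mathfrak F_1$ and their restrictions to balls, then $c(\bar\varphi,\mathfrak F)\le1/2$ for every iteration.

**Proof.** Write $B_1=\mathbb Ce\oplus Y$, with $\|e\|=1$ and $Y$ a closed hyperplane. Let $F(t,y)=(t^2-1,y)$ and $x_0=0$. If $c(\bar\varphi,\mathfrak F)>1/2$, then $x_n$ tends to a zero $\beta=\pm e$. Let $G$ be the restriction of $F$ to $J(-\beta,2)$. Then $0\in B(a,G)$ for every $a>1/2$, so the iteration is defined for $G$ and converges to a point of $S(G)$. But its limit is $\beta\notin D_G$. ∎

## 3. ITERATIONS WITH THE MAXIMAL CONSTANT

In this section $N<\infty$. We prove convergence under the condition

$$\operatorname{dist}(x_0,S(F))<R_F(x_0).\tag{3.1}$$

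This condition holds throughout $B(1/2,F)$. Indeed, $\|x_0-\alpha\|<R_F(\alpha)/2$ implies

$$R_F(x_0)\ge R_F(\alpha)-\|x_0-\alpha\|>\|x_0-\alpha\|.$$

To describe the iteration, translate $x_0$ to 0 and identify $B_1$ with $\mathbb R^{2N}$. A *cube of level $l$* is a closed cube of side $2^{-l}$ with vertices in $2^{-l}\mathbb Z^{2N}$. Cubes of the same level are ordered lexicographically by their centers.

For a nonempty bounded set $E$, let $Q_0(E)$ be the first cube of level 0 that meets $E$. Let $Q_{l+1}(E)$ be the first cube of level $l+1$ that lies in $Q_l(E)$ and meets $E$. This is the familiar rule of following the leftmost surviving branch of a tree. Comparing cubes, instead of the approximate zeros themselves, makes the choice stable.

Step $n$ of the iteration $\bar\varphi^*$ is as follows. Define $k$ by $2^{k-1}\le n<2^k$.

1. Form
$$Z_n=\{z\in4^{-k}\mathbb Z^{2N}\cap[-k,k]^{2N}:\ \|W_n(z)\|\le2^{-k}\}.$$
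If $Z_n$ is empty, put $x_n=y_n=0$ and end the step.

2. Put $d_n=\min_{z\in Z_n}\|z\|$ and $A_n=\{z\in Z_n:\|z\|\le d_n+1/k\}$. Let $y_n$ be the lexicographically first point of $A_n\cap Q_k(A_n)$.

3. Starting from $y_n$, perform $n$ Newton steps for $W_n$. If they are all defined and end within $1/k$ of $y_n$, let $x_n$ be their result. Otherwise put $x_n=y_n$.

The grid has $O((n^2\log n)^{2N})$ points. Thus, for fixed $N$, step $n$ takes polynomially many arithmetic operations, comparisons and norm evaluations.

**Theorem 3.1.** Let $N<\infty$, and let $F\in H$ and $x_0\in D_F$ satisfy (3.1). Then the sequence generated by $\bar\varphi^*$ converges to a zero $\alpha$ of $F$ nearest to $x_0$. If $\alpha$ is simple, then

$$\limsup_{n\to\infty}\|x_n-\alpha\|^{1/n}\le\frac{\|x_0-\alpha\|}{R_F(x_0)}<1.$$

**Proof.** See the Appendix. ∎

Together with Lemma 2.1, this answers the question of the Introduction.

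**Corollary 3.1.** For every $N<\infty$ and all norms on $B_1$ and $B_2$,

$$\max_{\bar\varphi}c(\bar\varphi,\mathfrak F_1)=\max_{\bar\varphi}c(\bar\varphi,H)=\tfrac12.\qquad∎$$

The rate in Theorem 3.1 exploits only one ball in $D_F$. To exploit the whole domain we use its Green function. For a domain $D\ni x_0$ let

$$\theta_D(x)=\sup_u e^{u(x)},$$

where $u\le0$ ranges over the plurisubharmonic functions on $D$ with $u(z)\le\log\|z-x_0\|+O(1)$ near $x_0$. We allow $u\equiv-\infty$. Thus $\log\theta_D$ is the pluricomplex Green function with pole $x_0$. We need three standard facts (see Jarnicki and Pflug [13]).

**(G1)** If $G$ is analytic in $D$, $\|G\|\le M$, and $G$ vanishes to order at least $n$ at $x_0$, then $\|G\|\le M\theta_D^{\,n}$.

**(G2)** If domains $U_j\ni x_0$ increase to $D$, then $\theta_{U_j}$ decreases to $\theta_D$.

**(G3)** If $D$ contains $J(x_0,R)$ or $J(x,R)$, then $\theta_D(x)\le\|x-x_0\|/R$.

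Fact (G1) follows from the definition with $u=n^{-1}\log(\|G\|/M)$. Fact (G3) is the Schwarz lemma on the complex line through $x_0$ and $x$.

We now replace $W_n$ by a better interpolant. Again let $x_0=0$. Give the formal power series from $B_1$ to $B_2$ the topology of coefficientwise convergence. Let $U\ni0$ be a connected finite union of open cubes with rational vertices, and let $M$ be a positive integer. Denote by $K(U,M)$ the set of Taylor series at 0 of the analytic maps $U\to B_2$ bounded by $M$. Enumerate these sets as $K_1,K_2,\dots$.

At step $n$, let $\mathcal G_0$ be the set of series whose terms of degree less than $n$ are those of $W_n$. For $i=1,\dots,n$ put

$$\mathcal G_i=\begin{cases}\mathcal G_{i-1}\cap K_i&\text{if this set is nonempty},\\ \mathcal G_{i-1}&\text{otherwise}.\end{cases}\tag{3.2}$$

Choose $G_n\in\mathcal G_n$, and regard it as a map on the largest ball about 0 in which it converges locally uniformly. The iteration $\bar\psi$ is $\bar\varphi^*$ with $G_n$ in place of $W_n$ in part 3.

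Rule (3.2) is a form of identification by enumeration (Gold [67]). It depends only on the Taylor information, but we do not claim that it can be carried out by a finite computation.

**Theorem 3.2.** Let $N<\infty$, and let $F\in H$ and $x_0\in D_F$ satisfy (3.1). Then the sequence generated by $\bar\psi$ converges to a zero $\alpha$ of $F$ nearest to $x_0$. In particular $c(\bar\psi,H)=1/2$. If $\alpha$ is simple, then

$$\limsup_{n\to\infty}\|x_n-\alpha\|^{1/n}\le\theta_{D_F}(\alpha)\le\frac{\|x_0-\alpha\|}{\max\{R_F(x_0),R_F(\alpha)\}}.$$

**Proof.** See the Appendix. ∎

For example, suppose that $D_F$ is a ball centered at the only zero of $F$, that this zero is simple, and that $x_0$ is almost halfway to the boundary. The bound of Theorem 3.1 is then close to 1, while that of Theorem 3.2 is below 1/2.

We next give a lower bound. Its proof is in the spirit of Trojan's lower bounds in the asymptotic setting (see Traub, Wasilkowski and Woźniakowski [88, Chapter 10]).

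**Theorem 3.3.** Let $N<\infty$ and let $\bar\varphi$ use the Taylor information. Let $D\subset B_1$ be a domain containing $x_0$ and $\alpha_*$. Let $b:D\to\mathbb C$ be analytic, with $|b|<1$ and $b(x_0)=0$. For every $\delta>0$ there is an $F\in\mathfrak F_1$ with $D_F=D$ and a single zero $\alpha$, $\|\alpha-\alpha_*\|\le\delta$, such that either some $x_n$ is undefined or

$$\limsup_{n\to\infty}\|x_n-\alpha\|^{1/n}\ge|b(\alpha)|.$$

**Proof.** Fix a unit vector $v$. We may assume that $J(\alpha_*,3\delta)\subset D$. For $\sigma\in\{0,1\}^{\mathbb N}$ put

$$f_\sigma(x)=\delta\sum_{k\ge1}\sigma_k2^{-k}b(x)^{k^2},\qquad F_\sigma(x)=x-\alpha_*-f_\sigma(x)v,\qquad h_\sigma(t)=f_\sigma(\alpha_*+tv).$$

Since $|f_\sigma|\le\delta$, Cauchy's estimate gives $|h_\sigma'(t)|\le1/2$ for $|t|\le\delta$. Any zero of $F_\sigma$ has the form $\alpha_*+tv$ with $|t|\le\delta$ and $t=h_\sigma(t)$. Hence there is exactly one zero, $\alpha_\sigma=\alpha_*+t_\sigma v$. It is simple, because $\det F_\sigma'(\alpha_\sigma)=1-h'_\sigma(t_\sigma)\ne0$. We may assume that the iteration is defined for every $F_\sigma$.

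Let $q=\max_{|t|\le\delta}|b(\alpha_*+tv)|<1$, and put

$$\varepsilon_k(\sigma)=\tfrac13\delta(1-q)2^{-k}|b(\alpha_\sigma)|^{k^2}.$$

Suppose that $\sigma$ and $\sigma'$ first differ at the index $k$. With $w=|b(\alpha_\sigma)|$,

$$\tfrac32|t_\sigma-t_{\sigma'}|\ge|t_\sigma-h_{\sigma'}(t_\sigma)|=|h_\sigma(t_\sigma)-h_{\sigma'}(t_\sigma)|\ge\delta2^{-k}\big(w^{k^2}-w^{(k+1)^2}\big)\ge3\varepsilon_k(\sigma).$$

By symmetry, $\|\alpha_\sigma-\alpha_{\sigma'}\|\ge\varepsilon_k(\sigma)+\varepsilon_k(\sigma')$.

The point $x_{k^2}$ depends only on $\sigma_1,\dots,\sigma_{k-1}$, since $b^{k^2}$ vanishes to order at least $k^2$ at $x_0$. Given these digits, the inequality $\|x_{k^2}-\alpha_\sigma\|<\varepsilon_k(\sigma)$ therefore cannot hold for two continuations with different $k$-th digits. Choose $\sigma_k$ so that it holds for no continuation. Doing this for $k=1,2,\dots$ gives a $\sigma$ with $\|x_{k^2}-\alpha_\sigma\|\ge\varepsilon_k(\sigma)$ for all $k$. Take $k^2$-th roots. ∎

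**Remark 3.1.** Let $D$ be a simply connected proper subdomain of $\mathbb C$, and take $b$ to be its Riemann map with $b(x_0)=0$. Then $|b|=\theta_D$, so the bounds of Theorems 3.2 and 3.3 coincide. For $D=\mathbb C$ the upper bound is already 0.

If $D\subset B_1$ is bounded and convex, then $\theta_D$ is continuous and $\theta_D(x)=\max_b|b(x)|$, the maximum being over all $b$ as in Theorem 3.3. This is a consequence of the theorem of Lempert [82]. With $b$ extremal at $\alpha_*$, the gap between the two bounds tends to 0 with $\delta$.

On all these domains, therefore, the rate of $\bar\psi$ cannot be improved with the Taylor information, even if the domain is known in advance. We make no optimality claim for other domains or other information. ∎

## 4. ITERATIONS WITH MEMORY

An iteration with memory $m$ is given $m+1$ distinct starting points $x_0,x_{-1},\dots,x_{-m}$, and its information begins with evaluations at these points. In Definition 2.1 one then also requires $\|x_{-j}-x_0\|<a\operatorname{dist}(x_0,S(F))$ for $1\le j\le m$. For $N=1$ and the class $\mathfrak F_1$, Wasilkowski [79, Section 4] placed the best constant between 1/4 and 1/2.

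**Corollary 4.1.** For every $m\ge1$ and $N<\infty$, the largest constant of global convergence of an iteration with memory $m$ is 1/2, both for $\mathfrak F_1$ and for $H$.

**Proof.** For $a=1/2$, condition (3.1) shows that the additional points lie in $D_F$. We may evaluate $F$ at them, discard the values, and run $\bar\varphi^*$. For the upper bound, repeat the proof of Lemma 2.1 with the additional points chosen in $J(0,1/2)$. ∎

## 5. ITERATIONS IN INFINITE DIMENSION

We return to iterations with one starting point. In infinite dimension, zeros can leave a bounded set in a locally uniform limit without approaching any point. This rules out global convergence.

The proof uses the theorem of Josefson [75] and Nissenzweig [75]: on every infinite-dimensional Banach space there are functionals $\phi_j$ of norm one that tend to 0 pointwise. The passage from such functionals to an entire function that is unbounded on a ball is due to Dineen [72]. The changes of variables below are shears, as in Rosay and Rudin [88].

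**Theorem 5.1.** If $N=\infty$, then $c(\bar\varphi,\mathfrak F_1)=0$ for every iteration $\bar\varphi$ using derivative information.

**Proof.** Suppose that some $a>0$ has the property in Definition 2.1. Write $B_1=\mathbb Ce\oplus Y$, with $Y$ a closed hyperplane, and take $x_0=0$.

*Step 1: a family of operators.* Take Josefson–Nissenzweig functionals $\phi_j$ on $Y$, and let

$$g(y)=\sum_{j\ge1}(2\phi_j(y))^j.$$

On any ball of radius 1/8 we have $|2\phi_j|\le1/2$ for large $j$, so $g$ is entire. Its $j$-th Taylor term has norm $2^j$, so by Cauchy's estimate $g$ is unbounded on the unit ball. Choose $u_k\in Y$ with $\|u_k\|\le1$, $k\ge1$, such that the numbers $\lambda_k=g(u_k)$ satisfy

$$1<|\lambda_1|<|\lambda_2|<\cdots\to\infty.$$

Put $\lambda_0=-1$. Choose $u_0\in Y$ so large that $\|(t,u_0)\|>2+1/a$ for every $t$.

There is an entire $P:\mathbb C\to Y$ with $P(0)=0$ and $P(\lambda_k)=u_k$ for all $k\ge0$. To construct it, take entire scalar functions $w_k$ with $w_k(\lambda_i)=\delta_{ik}$, and put

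$$P(\lambda)=\sum_{k\ge0}w_k(\lambda)(\lambda/\lambda_k)^{m_k}u_k.$$

Here $m_k\ge1$ is so large that the $k$-th term has norm at most $2^{-k}$ for $|\lambda|\le|\lambda_k|/2$.

For an entire scalar function $h$ define

$$F_h(t,y)=\big(h(\lambda),\,y-P(\lambda)\big),\qquad\text{where }\lambda=t+g(y).$$

The map $(t,y)\mapsto(\lambda,y-P(\lambda))$ is entire and has an entire inverse. Hence the zeros of $F_h$ are the points

$$\gamma(\lambda)=\big(\lambda-g(P(\lambda)),\,P(\lambda)\big)\qquad\text{with }h(\lambda)=0,$$

and $F_h\in\mathfrak F_1$ if $h$ has only simple zeros. We have $\gamma(0)=0$ and $\gamma(\lambda_k)=(0,u_k)$ for $k\ge1$. The point $\beta=\gamma(-1)$ satisfies $\|\beta\|>2+1/a$. Since $g(0)=0$, the derivatives of $F_h$ at 0 of order less than $n$ are determined by those of $h$ at 0 of order less than $n$.

*Step 2: if $h(0)=1$, the iteration evaluates $F_h$ only at 0.* We adapt the proof of Theorem 3.2 in Wasilkowski [79]. Suppose that at some step the first nonzero evaluation point is $z$. Choose $n\ge1$ larger than the orders of the derivatives evaluated before it. Let $p$ be the Taylor polynomial of $h$ at 0 of degree less than $n$, and put

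$$\tilde h(\lambda)=p(\lambda)-(\lambda/\varepsilon)^np(\varepsilon).$$

The zeros of $\tilde h$ are the solutions of $p(\lambda)/\lambda^n=p(\varepsilon)/\varepsilon^n$. As $\varepsilon\to0$ the right side tends to infinity, so for small $\varepsilon$ it is not a critical value of the rational function on the left. Then $\tilde h$ has only simple zeros.

Let $G$ be the restriction of $F_{\tilde h}$ to $J(0,\|z\|)$. For small $\varepsilon$ it has the zero $\gamma(\varepsilon)$, which is so close to 0 that $0\in B(a,G)$. The iteration receives the same values for $G$ as for $F_h$, and so asks for an evaluation at $z\notin D_G$. This is a contradiction.

*Step 3: an operator on which the iteration fails.* We construct integers $1=n_0<n_1<\cdots$. Write

$$p_k(\lambda)=-\sum_{i=1}^k\ \sum_{n_{i-1}\le j<n_i}\frac{(\lambda/\lambda_i)^j}{j},\qquad p_0=0.$$

Given $n_0,\dots,n_{k-1}$, put

$$h_k(\lambda)=(1+\lambda)\Big(1-\frac\lambda{\lambda_k}\Big)\exp\Big(p_{k-1}(\lambda)+\sum_{1\le j<n_{k-1}}\frac{(\lambda/\lambda_k)^j}{j}\Big).$$

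The zeros of $F_{h_k}$ are $\beta$ and $\alpha_k=(0,u_k)$. Restrict $F_{h_k}$ to $J(\alpha_k,\|\beta-\alpha_k\|)$. The radius exceeds $1+1/a$ and $\|\alpha_k\|\le1$, so the iteration converges for this restriction. Its limit is the only remaining zero, $\alpha_k$.

Hence there is a step $i_k\ge k$ at which the iteration for $F_{h_k}$ gives $\|x_{i_k}\|\le2$. By Step 2, this step uses only derivatives at 0. Choose $n_k>n_{k-1}$ larger than their orders. Expanding $\log(1-\lambda/\lambda_k)$ at 0 gives

$$h_k(\lambda)=(1+\lambda)e^{p_k(\lambda)}+O(\lambda^{n_k}).\tag{5.1}$$

Since $|\lambda_k|\to\infty$, the limit $p_\infty$ of the $p_k$ is entire. Let $h=(1+\lambda)e^{p_\infty}$. By (5.1), $h-h_k=O(\lambda^{n_k})$ for every $k$. So the iteration for $F_h$ also gives $\|x_{i_k}\|\le2$ for every $k$.

But $F_h$ is entire and belongs to $\mathfrak F_1$, and its only zero is $\beta$. The iteration must therefore converge to $\beta$, and $\|\beta\|>2$. This contradiction completes the proof. ∎

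The operators in this proof are unbounded on a ball, so we now exclude that behavior. Let $\mathfrak F_b$ consist of the $F\in\mathfrak F_1$ that are bounded on $J(\alpha,r)$ whenever $\alpha\in S(F)$ and $r<R_F(\alpha)$. For $N<\infty$ we have $\mathfrak F_b=\mathfrak F_1$.

A nearest zero need no longer exist. We therefore follow one zero of $W_n$ until a substantially nearer one appears.

Fix $0<a<1/2$, and define $\tau>1$ by $\tau^4=1/a-1$. Translate $x_0$ to 0. Let

$$C_n=\{y:\ W_n(y)=0,\ W_n'(y)\text{ is invertible},\ \|W_n'(y)^{-1}\|\le n\},\qquad d_n=\inf_{y\in C_n}\|y\|.$$

If $F(0)=0$ or $C_n$ is empty, put $x_n=0$. Otherwise $d_n>0$, and step $n$ of the iteration $\bar\varphi^a$ is as follows.

- *Continuation.* If $W_n$ has a zero $z$ with $\|z-x_{n-1}\|\le n^{-2}$ and $\|z\|\le\tau^2d_n$, let $x_n$ be such a zero.
- *Restart.* If it has none, choose $x_n\in C_n$ with $\|x_n\|\le\tau d_n$.

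Since $W_n$ determines $W_1,\dots,W_{n-1}$, this iteration uses only the Taylor information.

**Theorem 5.2.** For every $N\le\infty$ and $0<a<1/2$ we have $c(\bar\varphi^a,\mathfrak F_b)\ge a$. Consequently

$$\sup_{\bar\varphi}c(\bar\varphi,\mathfrak F_b)=\tfrac12.$$

**Proof.** See the Appendix. ∎

In contrast with Corollary 3.1, the supremum need not be a maximum.

**Theorem 5.3.** If $B_1=B_2=\ell^1$, then $c(\bar\varphi,\mathfrak F_b)<1/2$ for every iteration.

**Proof.** Write the points of $\ell^1$ as $(s,t_1,t_2,\dots)$, and let $r_j=1+1/j$. Consider the quadratic operator

$$F(s,t)=\Big((1+s)\sum_jt_j/r_j-1,\ \ t_1(r_1-t_1),\ \ t_2(r_2-t_2),\ \dots\Big).$$

Its zeros correspond to the nonempty finite sets $E\subset\mathbb N$. They are given by $t_j=r_j$ on $E$, $t_j=0$ off $E$, and $s=1/|E|-1$. At such a point $F'$ is block triangular, with diagonal entries $|E|$ and $\pm r_j$. Thus all zeros are simple. Each has finite support and norm greater than 1. Let $\alpha_k$ be the zero with $E=\{k\}$, so that $\|\alpha_k\|=r_k$.

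If $c(\bar\varphi,\mathfrak F_b)>0$, the iteration started at 0 converges to a zero $\beta$. For large $k$,

$$\|\beta-\alpha_k\|=\|\beta\|+r_k>2r_k.$$

The iteration fails for the restriction of $F$ to $J(\alpha_k,\|\beta-\alpha_k\|)$, because this ball omits $\beta$. Hence $c(\bar\varphi,\mathfrak F_b)\le r_k/\|\beta-\alpha_k\|<1/2$. ∎

We do not know whether the supremum is attained in infinite-dimensional Hilbert space.

## APPENDIX

We prove Theorems 3.1, 3.2 and 5.2. Throughout, $x_0=0$ and $d=\operatorname{dist}(0,S(F))$. The letter $C$ denotes constants that may depend on $F$ and the norms, but not on the step number.

Let first $N<\infty$ and assume (3.1). Fix $r$ with $d<r<R_F(0)$. By Cauchy's estimates there is $q<1$ such that

$$\|W_n-F\|\le Cq^n\quad\text{on }\bar J(0,r).\tag{A.1}$$

The set $A=\{\alpha\in S(F):\|\alpha\|=d\}$ is nonempty and compact. The cubes $Q_l(A)$ are nested and meet $A$, so their intersection is a single point $\alpha\in A$.

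We use the inequality of Łojasiewicz [59]: on a compact subset of its domain, a real analytic function with a nonempty zero set dominates, in modulus, a positive multiple of a power of the distance to that set. Applied to the sum of the squared moduli of the components of $F$, it gives a $\kappa>0$ such that

$$\operatorname{dist}(z,S(F))\le C\|F(z)\|^\kappa\quad\text{on }\bar J(0,r).\tag{A.2}$$

**Lemma A.1.** We have $y_n\to\alpha$, and $\|F(y_n)\|\le2^{1-k}$ for large $n$.

**Proof.** Note that $q^n=o(2^{-k})$. Let $Q$ be a cube of fixed level that contains a point $\beta\in A$. For large $n$ it contains a grid point $z_n$ with $\|z_n-\beta\|\le C4^{-k}$. Since $F$ is Lipschitz on $\bar J(0,r)$, (A.1) gives

$$\|W_n(z_n)\|\le C4^{-k}+Cq^n\le2^{-k}.$$

Thus $z_n\in Z_n$ and $d_n\le d+C4^{-k}$. In particular $A_n\subset J(0,r)$ for large $n$.

By (A.1), every $z\in A_n$ satisfies $\|F(z)\|\le2^{1-k}$. Applying (A.2) to a point of least norm in $A_n$, we get $d_n\ge d-C2^{-\kappa k}$. Hence, for large $n$,

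$$\|z_n\|\le d+C4^{-k}\le d_n+1/k,$$

that is, $z_n\in A_n$. So every cube that meets $A$ meets $A_n$ for all large $n$.

Conversely, points of $A_n$ satisfy $\|z\|\le d+o(1)$ and $\|F(z)\|=o(1)$, uniformly. Any limit point of a sequence of such points lies in $A$. So a cube disjoint from $A$ is disjoint from $A_n$ for all large $n$.

Only finitely many cubes of level at most $l$ meet $\bar J(0,r)$. Therefore $Q_l(A_n)=Q_l(A)$ for each fixed $l$ and all large $n$. Both $y_n$ and $\alpha$ then lie in $Q_l(A)$. Since $l$ is arbitrary, $y_n\to\alpha$. ∎

**Lemma A.2.** Suppose that $\alpha$ is simple. Let part 3 of the iteration be applied to analytic maps $G_n$ that satisfy $\|G_n-F\|\le Cq_1^n$ on a ball about $\alpha$ for large $n$, where $q_1<1$. Then

$$\limsup_{n\to\infty}\|x_n-\alpha\|^{1/n}\le\limsup_{n\to\infty}\|G_n(\alpha)\|^{1/n}.$$

**Proof.** On a smaller ball about $\alpha$, and for large $n$, we have $\|G_n'(x)^{-1}\|\le K$ and $\|G_n''(x)\|\le K$ for some $K$. By Taylor's formula, a Newton step $x\mapsto x'$ from this ball satisfies

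$$\|x'-\alpha\|\le\tfrac12K^2\|x-\alpha\|^2+K\|G_n(\alpha)\|.$$

Let $e_j$ be $K^2$ times the error after $j$ steps, and let $\eta=2K^3\|G_n(\alpha)\|$. Then $e_{j+1}\le\max\{e_j^2,\eta\}$. Both $e_0$ and $\eta$ tend to 0 as $n\to\infty$. So for large $n$ the steps remain in the ball, and

$$e_n\le\max\{2^{-2^n},\eta\}.$$

Since $\alpha$ is simple, Lemma A.1 gives $\|y_n-\alpha\|\le C\|F(y_n)\|\le C2^{-k}$. The result of the Newton steps is therefore within $1/k$ of $y_n$, and it is accepted as $x_n$. The claim follows. ∎

**Proof of Theorem 3.1.** We always have $\|x_n-y_n\|\le1/k$, so $x_n\to\alpha$ by Lemma A.1. Cauchy's estimates give $\limsup\|W_n(\alpha)\|^{1/n}\le d/R_F(0)$. If $\alpha$ is simple, apply Lemma A.2 with $G_n=W_n$, using (A.1). ∎

**Lemma A.3.** If the Taylor series of $F$ belongs to $K_i$, then the series $G_n$ chosen by (3.2) belongs to $K_i$ for all large $n$.

**Proof.** By Montel's theorem, each $K_j$ is closed under coefficientwise convergence. Hence, if $F\notin K_j$, the set $\mathcal G_0$ of step $n$ is disjoint from $K_j$ for large $n$. Take $n\ge i$ so large that this holds for every $j\le i$ with $F\notin K_j$.

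We claim that $F\in\mathcal G_j$ for $j=0,\dots,i$. This is clear for $j=0$. If $F\notin K_j$, then $\mathcal G_j=\mathcal G_{j-1}$. If $F\in K_j$, then by induction $\mathcal G_{j-1}\cap K_j$ contains $F$, and so equals $\mathcal G_j$. This proves the claim, and for $j=i$ it gives $\mathcal G_n\subset\mathcal G_i\subset K_i$. ∎

**Proof of Theorem 3.2.** Convergence to $\alpha$ follows from Lemma A.1 as before. Suppose that $\alpha$ is simple.

Let $U$ be a connected finite union of open rational cubes with $\bar J(0,r)\subset U$ and $\bar U\subset D_F$. Then $F\in K(U,M)$ for some $M$. By Lemma A.3, for large $n$ the series $G_n$ is the Taylor series of a map on $U$ bounded by $M$. It converges to that map locally uniformly in $J(0,r)$.

The difference $G_n-F$ vanishes to order at least $n$ at 0. By (G1) and (G3),

$$\|G_n(x)-F(x)\|\le2M\theta_U(x)^n\le2M(\|x\|/r)^n,\qquad x\in J(0,r).$$

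Lemma A.2 now gives $\limsup\|x_n-\alpha\|^{1/n}\le\theta_U(\alpha)$. Let $U$ increase to $D_F$, and use (G2) and then (G3). ∎

For Theorem 5.2 we need a standard form of the inverse function theorem, valid in any dimension.

**Lemma A.4.** Let $\|G'(y)^{-1}\|\le\mu$ and $\delta=1/(2\mu L)$. Suppose that $G$ is analytic on a neighborhood of $\bar J(y,\delta)$, with $\|G''\|\le L$ on this ball. Then

$$\|x-x'\|\le2\mu\|G(x)-G(x')\|\qquad\text{for }x,x'\in\bar J(y,\delta).$$

If $2\mu\|G(y)\|\le\delta$, then $G$ has exactly one zero in $\bar J(y,\delta)$.

**Proof.** The map $x\mapsto x-G'(y)^{-1}G(x)$ has Lipschitz constant at most 1/2 on the ball. This gives the inequality. Under the last hypothesis the map sends the ball into itself, so it has a unique fixed point. ∎

**Proof of Theorem 5.2.** Let $F\in\mathfrak F_b$, and let $\alpha\in S(F)$ satisfy $\|\alpha\|<aR_F(\alpha)$. We may assume $F(0)\ne0$, so that $0<d\le\|\alpha\|$.

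The ball $J(0,\tau^4\|\alpha\|)$ lies in $J(\alpha,\|\alpha\|/a)$, on which $F$ is bounded. By Cauchy's estimates there are $C$, $L$ and $q<1$ such that, on $J(0,\tau^3d)$ and for all $n$,

$$\|W_n-F\|\le Cq^n,\qquad\|W_n'-F'\|\le Cq^n,\qquad\|F''\|\le L,\qquad\|W_n''\|\le L.$$

These constants are fixed for the rest of the proof.

*(i) $d_n\to d$.* Let $\beta$ be a zero of $F$ with $\|\beta\|<\tau d$. Apply Lemma A.4 to $W_n$ at $\beta$, with a large fixed $\mu$. It gives zeros of $W_n$ that tend to $\beta$. The derivatives of $W_n$ at these zeros tend to the invertible operator $F'(\beta)$, so the zeros belong to $C_n$ for large $n$. Hence $C_n$ is eventually nonempty and $\limsup d_n\le d$.

Conversely, let $n$ be large and let $y\in C_n$ with $\|y\|\le\tau^2d$. Then $\|F(y)\|\le Cq^n$ and $\|F'(y)^{-1}\|\le2n$. By Lemma A.4, $F$ has a zero within $4nCq^n$ of $y$. Hence $\liminf d_n\ge d$.

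*(ii) There are only finitely many restarts.* Suppose that a restart occurs at a sufficiently large step $m$, and put $y=x_m$. Then $\|y\|\le\tau d_m\le\tau^2d$, and for all $n\ge m$

$$\|W_n(y)\|\le2Cq^m,\qquad\|W_n'(y)^{-1}\|\le2m.$$

By Lemma A.4 with $\mu=2m$, each such $W_n$ has exactly one zero $z_n$ in the ball $\bar J(y,1/(4mL))$, and $\|z_n-y\|\le8mCq^m$. In particular $z_m=y$. For $n>m$, the same lemma and (i) give

$$\|z_n-z_{n-1}\|\le4m\|W_n(z_{n-1})\|\le8nCq^{n-1}\le n^{-2},$$

$$\|z_n\|\le\tau d_m+8mCq^m\le\tau^2d_n.$$

Moreover $8mCq^m+m^{-2}\le1/(4mL)$. So any zero of $W_n$ within $n^{-2}$ of $z_{n-1}$ lies in the ball and equals $z_n$. By induction, every step $n>m$ is a continuation with $x_n=z_n$.

*(iii) Convergence.* By (i) and (ii), every sufficiently late step is a continuation. Then $\|x_n-x_{n-1}\|\le n^{-2}$, so $x_n$ converges to a point $\beta$ with $\|\beta\|\le\tau^2d$. Since $W_n\to F$ uniformly on $J(0,\tau^3d)$, we get $F(\beta)=\lim W_n(x_n)=0$.

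Thus $c(\bar\varphi^a,\mathfrak F_b)\ge a$. The upper bound 1/2 is Lemma 2.1. ∎

## REFERENCES

**Costin and Dunne [22]** Costin, O. and G. V. Dunne, "Uniformization and Constructive Analytic Continuation of Taylor Series," *Comm. Math. Phys.* 392 (2022); arXiv:2009.01962.

**Dineen [72]** Dineen, S., "Unbounded Holomorphic Functions on a Banach Space," *J. London Math. Soc.* (2) 4 (1972), 461–465.

**Gold [67]** Gold, E. M., "Language Identification in the Limit," *Information and Control* 10 (1967), 447–474.

**Jarnicki and Pflug [13]** Jarnicki, M. and P. Pflug, *Invariant Distances and Metrics in Complex Analysis*, 2nd ed., de Gruyter, Berlin, 2013.

**Josefson [75]** Josefson, B., "Weak Sequential Convergence in the Dual of a Banach Space Does Not Imply Norm Convergence," *Ark. Mat.* 13 (1975), 79–89.

**Lempert [82]** Lempert, L., "Holomorphic Retracts and Intrinsic Metrics in Convex Domains," *Analysis Mathematica* 8 (1982), 257–261.

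**Łojasiewicz [59]** Łojasiewicz, S., "Sur le problème de la division," *Studia Math.* 18 (1959), 87–136.

**Nissenzweig [75]** Nissenzweig, A., "$w^*$ Sequential Convergence," *Israel J. Math.* 22 (1975), 266–272.

**Rosay and Rudin [88]** Rosay, J.-P. and W. Rudin, "Holomorphic Maps from $\mathbb C^n$ to $\mathbb C^n$," *Trans. Amer. Math. Soc.* 310 (1988), 47–86.

**Traub, Wasilkowski and Woźniakowski [88]** Traub, J. F., G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, New York, 1988.

**Traub and Woźniakowski [80]** Traub, J. F. and H. Woźniakowski, "Optimal Radius of Convergence of Interpolatory Iterations for Operator Equations," *Aequationes Math.* 21 (1980), 159–172.

**Wasilkowski [79]** Wasilkowski, G. W., "The Strength of Nonstationary Iteration," Report CMU-CS-79-138, Carnegie-Mellon University, 1979. A journal version appeared in *Aequationes Math.* 24 (1982). All our comparisons and theorem numbers refer to the report.

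**Wasilkowski [80]** Wasilkowski, G. W., "Can Any Stationary Iteration Using Linear Information Be Globally Convergent?," *J. ACM* 27 (1980), 263–269.

**Wasilkowski [83]** Wasilkowski, G. W., "Any Iteration for Polynomial Equations Using Linear Information Has Infinite Complexity," *Theoret. Comput. Sci.* 22 (1983), 195–208.
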